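# Beyond the Additive Approximation: Tight Query Bounds for Hierarchical Policy Gradient with Finite Coupling Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical multi-agent reinforcement learning updates a strategic policy along its policy gradient while the tactical policies stay near their best response. Wang et al. analyze this scheme under an additive approximation, in which the update direction is the gradient of a fixed objective. In the coupled problem it need not be a gradient. This paper determines how far their guarantee extends. We assume that the direction is $L$-Lipschitz and obeys the continuous-time form of the inequality behind their proof: a finite $\mathcal L_2$ gain $\kappa$ from update errors to the direction, with initial energy $\Delta$. Gradient fields have $\kappa=1$. For large $\kappa$, small $\epsilon$ and unrestricted dimension, reducing the direction to norm $\epsilon$ takes $\Theta(\kappa L\Delta/\epsilon^2)$ exact gradient queries for deterministic learners, but $\Theta(\kappa^{2/3}L\Delta/\epsilon^2)$ for randomized ones. Noise of variance $\sigma^2$ adds $\Theta(\kappa^2\sigma^2L\Delta/\epsilon^4)$ queries. A bias below a constant multiple of $\epsilon/\kappa$ is harmless, while a worst-case bias above a larger multiple forces exponentially many queries. All four lower bounds come from one construction, which hides the equilibria behind many independent integration problems.

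## I. INTRODUCTION

Hierarchical multi-agent reinforcement learning divides control between a slow strategic layer and fast tactical agents. Each layer changes the objective of the other. The usual remedy is to separate their timescales [2]. In the CHMAS framework of Wang, Xu, Zhang and Ren [1], this gives the Asynchronous Hierarchical Policy Gradient (AHPG) algorithm. Its smallest expected squared strategic gradient is $\mathcal O(\log K/\sqrt K)$ after $K$ updates.

That guarantee uses an additive approximation, under which the strategic direction is the gradient of a fixed function. In the coupled problem, the direction is a partial gradient evaluated at a moving best response. It can be any Lipschitz vector field, even after the tactical layer has converged. Finding a zero of a general field takes exponentially many queries [3], an obstacle that also arises in performative prediction [4].

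The proof in [1], however, rests on a single estimate, its equation (8). This bounds the accumulated squared gradient by an initial gap plus a multiple of the accumulated squared bias, and a noise term. In continuous time it is an $\mathcal L_2$-gain inequality [5], which many non-gradient fields also satisfy. We ask what strategic learning costs when this inequality holds with gain $\kappa$.

Earlier results leave a gap of order $\kappa^2$. Write $B=L\Delta/\epsilon^2$. Lower bounds for gradient fields give $\Omega(B+B\sigma^2/\epsilon^2)$ queries [6], [7]. If a smooth potential as in Lemma 1 below exists, the Lyapunov analysis of stochastic approximation [8], [9] gives $\kappa^2$ times this order as an upper bound. Recent bilevel lower bounds [10], [11] concern the total derivative of the bi-level objective, which AHPG does not compute.

This paper makes three contributions. First, we prove lower bounds $\Omega(\kappa B)$, $\Omega(\kappa^{2/3}B)$ and $\Omega(\kappa^2B\sigma^2/\epsilon^2)$ for deterministic, randomized and noisy learning, for large $\kappa$, small $\epsilon$ and dimension of order $B$. Second, we match all three, so randomization gives a polynomial speedup that is absent for gradient fields. Third, in the same regime, we locate the transition from polynomial to exponential complexity at a worst-case bias of order $\epsilon/\kappa$.

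Two ingredients come from numerical analysis. Our update is the randomized midpoint rule for differential equations [12], also used in sampling [13] and related to the random evaluation points of [14]. Our hidden signals are Bakhvalov's hard integrands [15], of the kind behind lower bounds for initial value problems [16]. Those bounds do not apply to equilibrium seeking, because a learner need not follow any trajectory. The main new step is a field on which leaving the trajectory does not help.

## II. PRELIMINARIES

### A. Strategic Field

Let $x$ denote the strategic parameters, initialized at $0$, and let $y=(y_1,\dots,y_N)$ denote the tactical parameters. The objectives are $J^{\rm str}(x,y)$ and $J_i^{\rm tac}(x,y)$. We take the tactical best response $y^*(x)$ to be unique. Norms are Euclidean, and $v_+=\max\{v,0\}$.

**Definition 1 (Strategic field).** The strategic field is
$$G(x)=\nabla_xJ^{\rm str}(x,y)\big|_{y=y^*(x)}.$$
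A zero of $G$ is an *equilibrium*.

The gradient of the bi-level objective $J^{\rm str}(x,y^*(x))$ contains the further term $(Dy^*)^\top\nabla_yJ^{\rm str}$. The strategic update omits this term, and it does not shrink as the tactical layer converges.

### B. Gradient Feedback

**Definition 2 (Strategic oracle).** A query at $x$ to a $(\sigma,\zeta)$-oracle returns a vector $g$ such that, conditionally on everything preceding the answer,
$$\|\mathbb Eg-G(x)\|\le\zeta,\qquad \mathbb E\|g-\mathbb Eg\|^2\le\sigma^2 .$$
The oracle is *exact* if $\sigma=\zeta=0$. A learner makes adaptive queries within a fixed budget and outputs $\hat x$. It is *$\epsilon$-accurate* if $\mathbb E\|G(\hat x)\|^2\le\epsilon^2$.

As in [1], the bias accounts for incomplete tactical learning and is constrained only in norm.

## III. PROBLEM FORMULATION

### A. Coupling Gain

**Definition 3 (Coupling gain).** The field $G$ has gain $\kappa\ge1$ with energy $\Delta$ if every Lipschitz curve $x:[0,t]\to\mathbb R^d$ with $x(0)=0$ satisfies
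$$\int_0^t\|G(x)\|^2\le2\Delta+\kappa^2\int_0^t\|\dot x-G(x)\|^2. \tag{1}$$

The unperturbed flow therefore reaches $\|G\|\le\epsilon$ within time $2\Delta/\epsilon^2$, whatever the value of $\kappa$. The gain measures sensitivity to errors. The next lemma is the standard Hamilton–Jacobi criterion [5], written as a relative error condition in the sense of [17].

**Lemma 1.** Suppose that a $C^1$ function $\Phi$ satisfies
$$\|G-\nabla\Phi\|^2\le(1-\kappa^{-2})\|G\|^2,\qquad \sup\Phi-\Phi(0)\le\Delta/\kappa^2. \tag{2}$$
Then (1) holds.

*Proof.* The first condition is equivalent to
$$2\langle G,\nabla\Phi\rangle-\|\nabla\Phi\|^2\ge\kappa^{-2}\|G\|^2. \tag{3}$$
Young's inequality gives $2\langle\nabla\Phi,\dot x\rangle\ge\kappa^{-2}\|G\|^2-\|\dot x-G\|^2$. Integrate along the curve. ∎

**Remark 1.** The additive model of [1] is the case $\kappa=1$. With $\Phi$ the bi-level objective, the first condition in (2) says that the omitted term is smaller than the retained one by a fixed factor. Every affine field with a Hurwitz matrix also has finite gain.

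### B. Realization by a Hierarchy

Let $G$ be any $L$-Lipschitz field on $\mathbb R^N$, let $\Phi$ be differentiable, and let $\lambda\in(0,1]$. Give each agent one scalar parameter and set
$$J_i^{\rm tac}=-\tfrac L2(y_i-x_i)^2,\qquad J^{\rm str}=\Phi(y)+\langle G(y),x-y\rangle+\lambda\sum_iJ_i^{\rm tac}. \tag{4}$$
Then $y^*(x)=x$, the strategic field is $G$, and the bi-level objective is $\Phi$.

Each objective is an $L$-smooth, strongly concave quadratic in its own parameter. The strategic gradient $G(y)-\lambda L(x-y)$ is $2L$-Lipschitz in $y$. Thus the per-layer smoothness, Polyak–Łojasiewicz and coupling conditions of [1] hold.

Tactical gradients reveal nothing about $G$, and a strategic gradient at any pair $(x,y)$ amounts to one evaluation of $G$. Lower bounds for fields therefore apply to hierarchies, even with unlimited tactical episodes.

## IV. RANDOMIZED LEARNING ALGORITHM

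### A. Design Principles

*Cancellation of errors.* With $h=L\eta$, a plain update of step size $\eta$ departs from the flow by a relative error of order $h$. Inequality (1) absorbs this if $\kappa h$ is small. Evaluating the field at a random point of the step makes the leading error mean zero. Over $1/h$ steps it averages to order $h^{3/2}$, so only $\kappa h^{3/2}$ must be small.

*Unchanged tactical layer.* Each query is one strategic epoch. The parameters are deployed, the agents adapt, and the strategic gradient is estimated.

### B. Algorithm Specification

**Algorithm 1** (Randomized midpoint strategic update)

1. Set $x_0=0$.
2. For $k=0,\dots,K-1$:
   - query $x_k$ to obtain $g_k$;
   - draw $U_k$ uniformly from $[0,1]$ and query $x_k+U_k\eta g_k$ to obtain $g_k'$;
   - set $x_{k+1}=x_k+\eta g_k'$.
3. Output $\hat x$ uniformly from $x_0,\dots,x_{K-1}$.

## V. CONVERGENCE ANALYSIS

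**Assumption 1.** The field $G$ is $L$-Lipschitz and has gain $\kappa$ with energy $\Delta$.

**Theorem 1 (Upper bounds).** Let Assumption 1 hold.

(a) With a $(\sigma,\zeta)$-oracle and $L\eta\le\kappa^{-2/3}/8$, Algorithm 1 satisfies
$$\big(\mathbb E\|G(\hat x)\|^2\big)^{1/2}\le\sqrt{\frac{8\Delta}{\eta K}}+16\kappa\sigma\sqrt{L\eta}+12\kappa\zeta .$$
If $B\ge1$ and $\zeta\le\epsilon/(36\kappa)$, a suitable $\eta$ makes it $\epsilon$-accurate with $\mathcal O(\kappa^{2/3}B+\kappa^2B\sigma^2/\epsilon^2)$ queries.

(b) With an exact oracle, the update $x_{k+1}=x_k+G(x_k)/(4\kappa L)$ satisfies $\min_{k<K}\|G(x_k)\|^2\le32\kappa L\Delta/K$.

*Proof.* Put $h=L\eta$, $\bar\sigma=\sigma+\zeta$, $\Gamma_k=\|G(x_k)\|$ and $\nu_k=\|g_k-G(x_k)\|$, so that $\mathbb E\nu_k^2\le\bar\sigma^2$. For a random function $f$ of time, define the norm
$$[f]^2=\frac1{K\eta}\,\mathbb E\int_0^{K\eta}\|f\|^2 .$$
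Let $R^2=K^{-1}\sum_k\mathbb E\Gamma_k^2$. This is finite because $G$ is Lipschitz.

**Mean path.** Let $v_k(u)$ be the mean of $g_k'$ given $U_k=u$ and the history through $g_k$. For $t=(k+u)\eta$ with $0\le u<1$, set
$$v(t)=v_k(u),\qquad \gamma(t)=x_k+\eta\int_0^uv_k,\qquad \tilde x(t)=x_k+u\eta g_k .$$
We have $\|v-G(\tilde x)\|\le\zeta$ and $\|G(\tilde x)-G(x_k)\|\le h(\Gamma_k+\nu_k)$. Hence $\|v-g_k\|\le h\Gamma_k+2\nu_k+\zeta$, and $\|\gamma-\tilde x\|$ is at most $\eta$ times this bound. It follows that
$$\|v-G(\gamma)\|\le h^2\Gamma_k+2h\nu_k+2\zeta,\qquad \|G(\gamma)-G(x_k)\|\le\tfrac14\Gamma_k+3h\nu_k+\zeta. \tag{5}$$

**Removing the jumps.** At time $t_k=(k+1)\eta$, the path $\gamma$ jumps by $Z_k=\eta(g_k'-\int_0^1v_k)$. The jumps are martingale differences, and $\mathbb E\|Z_k\|^2\le\eta^2\,\mathbb E\|g_k'-G(x_k)\|^2$. Define
$$r(t)=\sum_{t_k\le t}e^{-L(t-t_k)}Z_k .$$
By orthogonality,
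$$[Lr]^2\le\frac{L}{2K\eta}\sum_k\mathbb E\|Z_k\|^2\le h(hR+2\bar\sigma)^2. \tag{6}$$
The curve $\bar x=\gamma-r$ is Lipschitz, starts at $0$, and has velocity $v+Lr$. Therefore
$$\|\dot{\bar x}-G(\bar x)\|\le\|v-G(\gamma)\|+2L\|r\| .$$

**Applying the gain.** Apply (1) to each realization of $\bar x$. With (5), this gives
$$[G(\bar x)]\le\sqrt{2\Delta/(K\eta)}+\kappa\big(h^2R+2h\bar\sigma+2\zeta+2[Lr]\big).$$
Also by (5), $R\le[G(\bar x)]+[Lr]+R/4+3h\bar\sigma+\zeta$. Using (6) and $h\le1/8$, we obtain
$$R\le\sqrt{2\Delta/(K\eta)}+\big(\tfrac14+4\kappa h^{3/2}\big)R+\kappa\big(8\sqrt h\,\sigma+6\zeta\big).$$
The coefficient of $R$ on the right is at most $1/2$, which proves the bound in (a). For the query count, take
$$h=\min\{\kappa^{-2/3}/8,\ \epsilon^2/(48\kappa\sigma)^2\},\qquad K=\lceil72B/h\rceil .$$

**Deterministic update.** Here $h=1/(4\kappa)$. The linear interpolation of the iterates satisfies $\|\dot x-G(x)\|\le h\Gamma_k$ and $\|G(x)\|\ge(1-h)\Gamma_k$. Thus (1) gives $(1-h)R\le\sqrt{2\Delta/(K\eta)}+R/4$, so $R^2\le8\Delta/(K\eta)$. ∎

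**Remark 2.** If $\zeta^2=\mathcal O(1/\sqrt K)$ and $\eta$ is of order $1/\sqrt K$, part (a) gives $\mathbb E\|G(\hat x)\|^2=\mathcal O(1/\sqrt K)$ for every fixed finite gain.

## VI. LOWER BOUND ANALYSIS

**Theorem 2 (Lower bounds).** There are absolute constants $\kappa_0,C,c>0$ with the following property. Let $\kappa\ge\kappa_0$ and
$$B=L\Delta/\epsilon^2\ge C\big(\kappa^2+\ln(1+\sigma/\epsilon)\big).$$
A learner that is $\epsilon$-accurate on all fields satisfying Assumption 1 needs at least

(a) $c\kappa^{2/3}B$ queries to an exact oracle;

(b) $c\kappa B$ queries to an exact oracle, if the learner is deterministic;

(c) $c\kappa^2B\sigma^2/\epsilon^2$ queries to some $(\sigma,0)$-oracle with Gaussian noise;

(d) $e^{cB}$ queries to some $(0,\zeta)$-oracle, if $\zeta\ge1920\,\epsilon/\kappa$.

The hard fields have dimension at most $B$, have exact equilibria, and satisfy (2) with an $L$-smooth $\Phi$.

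For $\kappa<\kappa_0$, the orders in (a)–(c) are the known ones for gradient fields [6], [7].

### A. The Hard Field

The state consists of a clock $t\in\mathbb R$ and $M$ registers $z\in\mathbb R^M$. A bistable force holds each register at one of two values. Once per period, a short signal pushes register $j$ toward a hidden sign $s_j$. The field vanishes only where most registers are correct. The flow sets the registers one after another, but a learner can find $s_j$ only by integrating the corresponding signal.

Fix $0<a\le a_0$, where $a_0$ is a sufficiently small absolute constant, and an integer $M\ge a^{-2}$. Constants in $\mathcal O(\cdot)$ are absolute. Let $\ell$ be the odd, 1-Lipschitz function with
$$\ell(u)=\begin{cases}\min\{u,1,6-u\},&0\le u\le7,\\-1-a(u-7),&u\ge7.\end{cases}$$
It satisfies
$$\ell\ge1\ \text{ on }(-\infty,-7]\cup[1,5],\qquad \ell\ge-2\ \text{ on }(-\infty,1/a]. \tag{7}$$

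**Definition 4 (Admissible signal).** A signal for the sign $s_j\in\{\pm1\}$ is a $(1/a)$-Lipschitz function $\xi_j:\mathbb R\to\mathbb R$, supported in $[1,2]$, with $|\xi_j|\le8a^{-1/3}$ and $\int\xi_j=16s_j$.

Let $\tau_j=(t-j)\bmod M$ be the local time of register $j$. Define
$$F(t,z)=\Big(1,\ \big(a\,\ell(z_j/a)+a\,\xi_j(\tau_j)\big)_{j=1}^M\Big).$$
At most one signal is nonzero at any time, so $F$ is 2-Lipschitz. Also $\|F\|\ge1$.

Call $(t,z)$ *informed* if $s_jz_j\le0$ for at most $M/4$ indices $j$.

**Lemma 2.** For all signs and admissible signals, there are a function $\chi$ with values in $[0,1]$ and a function $\Phi$ such that $G=\chi F$ has these properties:

1. $G$ and $\nabla\Phi$ are 600-Lipschitz.
2. Inequality (3) holds with $\kappa=30/a$, and $\sup\Phi-\Phi(0)\le2a^2M$.
3. $G$ has a zero, and $\chi=1$ at every point that is not informed.

*Proof.* **A penalty for one register.** Fix $j$ and write $\tau=\tau_j$, $u=s_jz_j/a$ and $\xi=s_j\xi_j$. Along $F$ we have $\dot u=\ell(u)+\xi(\tau)$, and $\int\xi=16$. Set
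$$Q(u)=\int_{|u|}^6\ell,\qquad S(u)=\int_u^\infty(1-|v|)_+\,dv,\qquad D(u)=S(u-2)-S(u+8).$$
Then $Q\ge0$ and $Q'=-\ell$. The function $S$ falls from $1$ to $0$ on $[-1,1]$. We have $0\le D\le1$, with $D=1$ on $[-7,1]$.

On $[0,M]$, define a ramp, a moving threshold and a weight by
$$\beta(\tau)=\min\{\tau,1,3-\tau\}_+,\qquad b(\tau)=-8+\int_0^\tau(\xi-3\beta),$$
$$w(\tau)=\frac1{M-4}\int_0^\tau\min\{v-3,1,M-v\}_+\,dv .$$
Thus $b(1)=-9.5$, $b(2)=3.5$, and $b=2$ on $[3,M]$. Also $w=0$ on $[0,3]$ and $w(M)=1$. The penalty is
$$\psi(\tau,u)=aQ(u)+w(\tau)S(u+8)+(1-w(\tau))\,S(u-b(\tau))\ \ge0 .$$
Its values at $\tau=0$ and $\tau=M$ agree, and $\partial_\tau\psi$ vanishes at both. Its periodic extension is therefore $C^1$.

**Decrease of the penalty.** Let $p=-wS'(u+8)-(1-w)S'(u-b)\in[0,1]$. Since $w=0$ on $[0,3]$ and $b=2$ afterwards,
$$-\partial_u\psi=a\ell+p,\qquad-\partial_\tau\psi=w'D-b'p .$$
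Consequently
$$\begin{aligned}W&:=-2\partial_\tau\psi-2(\ell+\xi)\partial_u\psi-(\partial_u\psi)^2\\&=2w'D+2p(\ell+3\beta)+2a\ell^2+2a\ell\xi-(a\ell+p)^2 .\end{aligned}$$
Wherever $p>0$ we have $\ell+3\beta\ge1$. This follows from (7) in each of four cases:

- For $\tau\in[0,1]$, we have $u<-7$.
- For $\tau\in[1,2]$, we have $\beta=1$ and $u\le8a^{-1/3}\le1/a$.
- For $\tau\in[2,3]$, we have $1<u<4.5$.
- For $\tau\ge3$, we have $u\in(-9,-7)\cup(1,3)$.

Using $(a\ell+p)^2\le2a^2\ell^2+2p$ and $2a\ell\xi\ge-\frac a2\ell^2-2a\xi^2$, we get
$$W\ge2w'D+a\ell^2-2a\xi^2. \tag{8}$$

We next compare this with $\psi$. Direct integration gives $Q\le5$ on $[-7,7]$, $Q=\ell^2/2$ on $[5,7]$, and $aQ=(a+\ell^2-1)/2$ for $|u|\ge7$. Hence, everywhere,
$$aQ\le D+\ell^2,\qquad\ell^2\le1+2aQ. \tag{9}$$
Moreover $S(u+8)\le\ell^2$ by (7). For $\tau\ge3$ this yields
$$\psi\le aQ+D+S(u+8)\le2D+2\ell^2 .$$
For every $\tau$ we also have $\psi\le2+\ell^2$.

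Now $w'\ge1/M$ on $[4,M-1]$, and $a/2\ge2/M$. So $2w'D+\frac a2\ell^2$ is at least $\psi/M$ for $\tau\in[4,M-1]$, and at least $(\psi-2)/M$ otherwise.

**Summing over registers.** Put
$$\Psi=\sum_j\psi_j(\tau_j,u_j),\qquad\Lambda=\sum_j\ell(u_j)^2,\qquad\Phi_0=-a^2\Psi .$$
At most five local times lie outside $[4,M-1]$, and at most one signal is active. By (8),
$$\sum_jW_j\ge\frac{\Psi-10}M+\frac a2\Lambda-128a^{1/3}.$$
Also $|\partial_t\Psi|\le\sum_j(w'(\tau_j)+|b_j'(\tau_j)|)=\mathcal O(a^{-1/3})$ and $\|F\|^2\le2+2a^2\Lambda$. Wherever $\Psi\ge M/200$, we obtain for small $a_0$
$$\begin{aligned}2\langle F,\nabla\Phi_0\rangle-\|\nabla\Phi_0\|^2&=a^2\sum_jW_j-a^4(\partial_t\Psi)^2\\&\ge a^2\Big(\frac1{400}+\frac a2\Lambda\Big)\ge\frac{a^2}{900}\|F\|^2 .\end{aligned} \tag{10}$$

**Creating equilibria.** Let $\chi_0(v)=\min\{1,(200v/M-1)_+\}$, and define
$$\chi=\chi_0(\Psi),\qquad\Phi=-a^2\int_0^\Psi\chi_0 .$$
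Then $\nabla\Phi=\chi\nabla\Phi_0$, and $\chi=0$ where $\Psi\le M/200$. Multiplying (10) by $\chi^2$ proves (3) everywhere. Since $\Phi\le0$ and $\Psi(0)\le2M$, property 2 follows.

**Regularity.** Almost everywhere,
$$|\partial_u^2\psi|\le2,\qquad|\partial_\tau\partial_u\psi|\le w'+|b'|,\qquad|\partial_\tau^2\psi|\le|w''|+|b''|+b'^2 .$$
So the $zz$ block of $\nabla^2\Phi_0$ is diagonal with norm at most 2. The mixed block has norm $\mathcal O(a^{2/3})$, and the $tt$ entry is $\mathcal O(a)$. Thus $\Phi_0$ is 3-smooth. Being nonpositive, it satisfies $\|\nabla\Phi_0\|^2\le6a^2\Psi$.

The cutoff varies only where $\Psi\le M/100$. There $\Lambda\le M+2\Psi\le2M$ by (9), so
$$\|\nabla\Phi_0\|\le a\sqrt M,\qquad\|F\|\le a\sqrt{6M},\qquad\|\nabla\chi\|\le\frac{200}{a\sqrt M}.$$
The product rule gives property 1.

**Location of the equilibria.** At $z=6as$ we have $\Psi\le1$, so $G=0$.

Suppose now that $\chi<1$, so that $\Psi<M/100$. All but at most $M/10+5$ registers have $\tau_j\in[3,0.9M-1]$, where $w\le0.9$. Each such register with $s_jz_j\le0$ contributes at least $1/10$ to $\Psi$. Hence at most $M/5+5\le M/4$ registers have $s_jz_j\le0$, and the point is informed. ∎

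### B. Proof of Theorem 2

**Scaling.** Take $\kappa_0=30/a_0$, $a=30/\kappa$ and $\rho=1200\epsilon/L$. Replace the pair in Lemma 2 by
$$2\epsilon\,G(x/\rho),\qquad2\epsilon\rho\,\Phi(x/\rho).$$
Both Lipschitz constants become $L$, and (3) is preserved. The potential gap is at most $C_1M\epsilon^2/(L\kappa^2)$, where $C_1=4800\cdot900$. With $M=\lfloor B/C_1\rfloor$, condition (2) holds, and so does Assumption 1.

For large $C$ we have $M\ge a^{-2}$. In the unscaled instance, the noise level is $\sigma_0=\sigma/(2\epsilon)$. It suffices to show that, after $n$ queries, the output is uninformed with probability at least $1/2$. The scaled error is then at least $2\epsilon^2$.

In (a)–(c), the budgets considered are at most $M^2(1+\sigma_0^2)$. For large $C$ and small $c$, we may therefore assume in all four cases that
$$n+1\le e^{M/16}. \tag{11}$$

**Information required.** Draw $s$ uniformly from $\{\pm1\}^M$. Run the learner with the cutoff $\chi$ replaced by $1$. By Lemma 2, this run agrees with the true one until an informed point is queried.

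Let $Y$ be the random seed and transcript of the modified run. Let $\mathcal A$ be the event that one of its queries, or its output, is informed. If $Y$ were independent of $s$, Hoeffding's inequality and (11) would give $\mathcal A$ probability at most $(n+1)e^{-M/8}\le e^{-M/16}$. Data processing for relative entropy then gives
$$I(s;Y)\ge\Pr(\mathcal A)\,\frac M{16}-\ln2 .$$
Thus $I(s;Y)\le M/64$ implies $\Pr(\mathcal A)\le1/2$. Averaging then yields a fixed hard instance.

To build signals, split $[1,2]$ into $m$ equal cells. Let $\phi_i$ be the symmetric tent of height 1 on cell $i$. It has integral $1/(2m)$ and Lipschitz constant $2m$. An evaluation of $F$ depends on at most one cell of one register.

**Part (a).** Let $q=\lfloor(64a)^{-1/3}\rfloor$ and $m=q^2$. Independently for each $j$, draw signs $\omega_{j1},\dots,\omega_{jm}$ uniformly subject to $\sum_i\omega_{ji}=s_jq$. This is possible because $m$ and $q$ have the same parity. The signal $\xi_j=32q\sum_i\omega_{ji}\phi_i$ is admissible.

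Give the learner the sign of each queried cell. Also reveal $s_j$ once at least $m/4$ cells of register $j$ have been queried. These extra revelations carry at most $(4n/m)\ln2$ nats in total. Later answers from such a register carry no information about $s$.

Consider a new cell of a register with $i<m/4$ known cells, whose signs sum to $v$. Given $s$ and the past, its sign has mean $(s_jq-v)/(m-i)$. Compare this law with the sign law of mean $-v/(m-i)\in[-1/3,1/3]$, which does not depend on $s$. The relative entropy is at most the chi-square divergence, which is at most
$$\frac98\Big(\frac q{m-i}\Big)^2\le\frac2m .$$
The chain rule gives $I(s;Y)\le5n/m$. So $n\le mM/320$ queries do not suffice, and $m=\Theta(\kappa^{2/3})$.

**Part (b).** Let $m$ be the largest even integer at most $1/(128a)$. For any set $\mathcal I$ of $m/2$ cells, $\xi_j=64s_j\sum_{i\in\mathcal I}\phi_i$ is admissible.

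Answer queries according to $F$, with zero signal in register $j$, until $m/2$ of its cells have been answered. Then fix $s_j=1$ and put its signal on the other cells. If $n\le mM/20$, at most $M/10$ registers become fixed.

After the learner stops, draw the remaining signs uniformly and put their signals on unqueried cells. By Hoeffding's inequality, each of the learner's $n+1$ points is informed with probability at most $e^{-0.08M}$. By (11), some choice of signs leaves them all uninformed. For that choice, every answer was a true value of $G$, and the output fails. Here $m=\Theta(\kappa)$.

**Part (c).** Take $m=1$ and $\xi_j=32s_j\phi_1$. The oracle adds independent $\mathcal N(0,\sigma_0^2)$ noise to the coordinate $j$ with $\tau_j\in[1,2)$. The signal shifts that coordinate by at most $32a$, so
$$I(s;Y)\le n\,\frac{(32a)^2}{2\sigma_0^2}.$$
Hence $n\le M\sigma_0^2/(2^{15}a^2)$ queries do not suffice. This is of order $\kappa^2B\sigma^2/\epsilon^2$.

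**Part (d).** Use the signals of part (c). Let the oracle return $\chi F^0$, where $F^0$ is $F$ with all signals removed. After scaling, its bias is at most $64a\epsilon=1920\epsilon/\kappa$. The modified run sees only $F^0$, so $I(s;Y)=0$. No budget satisfying (11) suffices. ∎

**Remark 3.** The proof bounds the field at every queried point. The lower bounds therefore also cover the best-iterate criterion of [1]. Through (4), they hold when the omitted hypergradient term is uniformly smaller than the retained gradient, provided the learner sees only the two layers' policy gradients. If $\Phi(y)$ is deleted from (4), parts (a) and (b) also allow each query to return the exact values of the objectives.

## VII. CONCLUSION

The $1/\sqrt K$ behavior of hierarchical policy gradient extends from the additive model to every Lipschitz strategic field with finite coupling gain, provided the bias is small enough. For large gain, high accuracy and high dimension, the gain multiplies the exact-query cost by $\kappa$ for deterministic learners and by $\kappa^{2/3}$ for randomized ones. It multiplies the cost of noise by $\kappa^2$. None of these exponents can be improved.

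The results count strategic gradient queries and treat tactical accuracy as given. They do not determine the trajectory complexity of a particular Markov model. The optimal exponents for smoother fields, and in fixed dimension, are not settled here.
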